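\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dist}{\mathrm{dist}}

\title{On the minimal dimension of feature vectors in MPNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amir et al.~(NeurIPS'23) and Bravo et al.~(ICML'24) proved that message-passing neural networks (MPNNs) with 1-dimensional feature vectors match the Weisfeiler--Leman (WL) test when the activation function is analytic and non-polynomial. This leaves out ReLU, leaky ReLU, ELU and all polynomials.

We determine the least dimension needed to match the WL test for every continuous activation without a bounded plateau. It is infinite for affine functions, exactly 2 for ramps such as ReLU and hard tanh, and 1 for all the others. In particular, two graphs on 192 nodes are distinguished by the WL test but by no 1-dimensional ReLU network of any depth. In the bias-free architecture of Bravo et al., dimension 1 suffices as soon as the activation is analytic and non-affine on some interval. Finally, 2-dimensional ReLU networks with random integer weights match the WL test using logarithmically many bits of precision.
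\end{abstract}

\section{Introduction}

Message-passing graph neural networks (MPNNs) are a standard tool for learning from graphs. Every node carries a feature vector. A layer combines this vector linearly with the sum of the vectors at the adjacent nodes and passes the result through an activation function. Such networks never distinguish more graphs than the Weisfeiler--Leman (WL) test~\cite{morris,xu}.

How large must the feature vectors be to reach this limit? For ReLU and graphs with $n$ nodes, Morris et al.~\cite{morris} used dimension $O(n)$, and Aamand et al.~\cite{aamand} lowered it to $O(\log n)$ with random weights. Rosenbluth and Grohe~\cite{rosenbluth} reached a constant dimension with recurrent networks that emulate Turing machines, at a polynomial cost in time and precision. For non-polynomial analytic activations, Amir et al.~\cite{amir} showed that dimension 1 is enough. Bravo, Kozachinskiy and Rojas~\cite{bravo} gave a short proof of this which needs no bias terms.

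Is analyticity the real reason why one number per node suffices? Do polynomials have to be excluded? And what is the right dimension for ReLU? We show that neither assumption is needed, and that ReLU is nevertheless a true exception.

\paragraph{Key contributions.}
Let $d(\sigma)$ be the least $d$ such that any two node-labeled graphs distinguished by the WL test are distinguished by some MPNN with $d$-dimensional feature vectors and activation $\sigma$. Biases are allowed unless we say otherwise. Call a function \emph{nowhere constant} on an interval if it is constant on no subinterval of positive length. A \emph{plateau} of $\sigma$ is a maximal interval of positive length on which $\sigma$ is constant. A \emph{ramp} is a continuous function that is affine and non-constant on an open interval $I\ne\R$, and constant on each component of $\R\setminus I$. ReLU, truncated ReLU and hard tanh are ramps.

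\begin{enumerate}
\item The main result is the following.
\begin{theorem}\label{thm_main}
Let $\sigma\colon\R\to\R$ be continuous.
\begin{enumerate}
\item[(a)] If $\sigma$ is non-affine and nowhere constant on some open interval, then $d(\sigma)=1$.
\item[(b)] If $\sigma$ is non-affine and has a non-zero derivative at some point, then $d(\sigma)\le2$.
\item[(c)] If $\sigma$ is a ramp, then $d(\sigma)=2$.
\item[(d)] If $\sigma$ is affine, then $d(\sigma)=\infty$.
\end{enumerate}
Every continuous $\sigma$ without a bounded plateau falls under (a), (c) or (d).
\end{theorem}
Part (a) covers the activations of~\cite{amir,bravo}, and also leaky ReLU, ELU, softsign, hard-swish, squared ReLU, $|x|$ and $x^2$.

\item The main theorem of~\cite{bravo} can also be strengthened within its own, bias-free, architecture.
\begin{theorem}\label{thm_nobias}
Let $\sigma\colon\R\to\R$ be analytic and non-affine on some open interval $I$. For all $n\ge2$, $T\ge1$ and every finite label set, there is a bias-free 1-dimensional MPNN with activation $\sigma$ that distinguishes all pairs of graphs with at most $n$ nodes in total that the WL test distinguishes within $T$ iterations. It has $T\lceil\log_2n\rceil$ layers if $\sigma$ is a polynomial on $I$, and at most $2T$ layers otherwise.
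\end{theorem}
So, for analytic activations, the exact condition is ``non-affine'' rather than ``non-polynomial''. For polynomials, $\Omega(\log n)$ layers are necessary already when $T=1$, in every dimension (Proposition~\ref{prop_poly}).

\item For ReLU, the optimal dimension can be attained with low precision and with weights that do not depend on the graph.
\begin{theorem}\label{thm_bits}
Let $n\ge2$, $T\ge1$, $0<\delta<1/2$ and $B=\log(nT/\delta)$. There is a distribution over 2-dimensional ReLU MPNNs with $O(TB^2)$ layers such that, on every graph with at most $n$ nodes and labels in $\{1,\dots,n\}$:
\begin{itemize}
\item all weights and features are integers with $O(B)$ bits;
\item with probability at least $1-\delta$, all pairs of nodes with different WL labels after $T$ iterations get different final feature vectors.
\end{itemize}
The same holds in dimension 1 for the activation $|x|$.
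\end{theorem}
For $T\le n$ and $\delta=1/\mathrm{poly}(n)$, this lowers the dimension in~\cite{aamand} from $O(\log n)$ to 2, with no hidden units inside a layer, while feature vectors still have $O(\log n)$ bits. In exchange, we aggregate over neighbors $O(\log n)$ times per WL iteration rather than once.
\end{enumerate}

\paragraph{Our technique.}
The proof in~\cite{bravo} makes the features linearly independent over $\mathbb Q$, which destroys all integer relations between them in one layer. For Theorem~\ref{thm_main}(a) and (b), we destroy one relation per layer and only take care not to merge values that are already distinct. This needs no analyticity.

A ramp can destroy a linear relation only by clipping some of the values. For the lower bound, we build graphs in which the values that have to be clipped are always trapped between other values. Clipping them merges two classes of nodes. A parity construction in the spirit of Cai, F\"urer and Immerman~\cite{cfi} then makes the two graphs isomorphic, together with their current features.

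Theorem~\ref{thm_nobias} follows the inductive scheme of~\cite{bravo}, but treats features as functions of all the weights, since no Taylor expansion at $0$ is available. Theorem~\ref{thm_bits} hashes with a triangle wave, computed by folding as in~\cite{telgarsky,aamand}. Its analysis adapts an argument of Thorup~\cite{thorup}.

\paragraph{Extensions and related work.}
The networks of~\cite{amir,bravo} can be chosen independently of the graph size and use one layer per WL iteration. Ours depend on the graphs or on their size, and may be deeper. Some such dependence is unavoidable: by Khalife and Basu~\cite{khalife}, no single network with a piecewise polynomial activation matches the WL algorithm on graphs of all sizes. In their lower bound the graphs depend on the network. In ours, one fixed pair defeats all 1-dimensional ReLU networks, with any depth and any real weights. The lower bounds of~\cite{aamand,cui} concern the number of bits, units or rounds, and so do not apply when depth and precision are unrestricted.

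Pacini et al.~\cite{pacini} state that all continuous non-polynomial activations have the same separation power in equivariant networks whose linear layers do not depend on the input. By Theorem~\ref{thm_main}, the analogous statement for 1-dimensional MPNNs is false, and we do not use their result. See~\cite{survey} for a recent survey of the expressive power of MPNNs.

\section{Preliminaries}

A graph $G=\langle V,E,\ell\rangle$ is finite, simple and undirected, with a labeling $\ell\colon V\to L$. We write $N(v)$ for the set of neighbors of $v$, and $Af(v)=\sum_{u\in N(v)}f(u)$ for $f\colon V\to\R^d$. A function $x$ on $V$ \emph{refines} a function $y$ if $x(u)=x(v)$ implies $y(u)=y(v)$.

\paragraph{Weisfeiler--Leman test.}
The WL labels are $\phi^{(0)}=\ell$ and
\[\phi^{(t+1)}(v)=\bigl(\phi^{(t)}(v),\{\!\!\{\phi^{(t)}(u)\mid u\in N(v)\}\!\!\}\bigr),\]
where double braces denote a multiset. The test distinguishes two graphs within $T$ iterations if their multisets of labels $\phi^{(T)}$ differ. Call a function $x$ on $V$ \emph{stable} if nodes with equal values of $x$ have equal multisets of values of $x$ on their neighbors. By induction on $t$, a stable function that refines $\ell$ refines every $\phi^{(t)}$.

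\paragraph{MPNNs.}
A $d$-dimensional MPNN with activation $\sigma$ starts from $f^{(0)}=e\circ\ell$, for a label encoding $e\colon L\to\R^d$, and computes
\[f^{(t)}(v)=\sigma\bigl(W_1^{(t)}f^{(t-1)}(v)+W_2^{(t)}Af^{(t-1)}(v)+b^{(t)}\bigr).\]
Here $W_1^{(t)},W_2^{(t)}\in\R^{d\times d}$, $b^{(t)}\in\R^d$, and $\sigma$ acts on each coordinate. The network is \emph{bias-free} if all $b^{(t)}$ are zero; this is the model of~\cite{bravo}. The output is the sum of the final feature vectors, and two graphs are distinguished if their outputs differ. Features and WL labels do not change when two graphs are replaced by their disjoint union, and $\phi^{(t)}$ always refines $f^{(t)}$.

\paragraph{Activation functions.}
We use the standard fact that a non-zero analytic function on an open box in $\R^k$ vanishes only on a set of measure zero. We also need the following known fact about continuous functions. Its proof is the smoothing argument of Leshno et al.~\cite{leshno}.

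\begin{proposition}\label{prop_ridge}
Let $\sigma$ be continuous and not a polynomial on an open interval $I$. Let $x_1,\dots,x_m$ be distinct reals and let $\lambda\in\R^m\setminus\{0\}$. Then there are $w,b$ such that all $wx_i+b$ lie in $I$ and $\sum_i\lambda_i\sigma(wx_i+b)\ne0$.
\end{proposition}
\begin{proof}
Suppose not. Since Vandermonde matrices are invertible, $\sum_i\lambda_ix_i^k\neq0$ for some $0\le k<m$. Let $J$ be a bounded open interval with closure in $I$. Let $\sigma_\eta$ be the convolution of $\sigma$ with a smooth probability density supported on $[-\eta,\eta]$. For small $\eta$, averaging over shifts of $b$ gives $\sum_i\lambda_i\sigma_\eta(wx_i+b)=0$ whenever all $wx_i+b$ lie in $J$. Differentiating $k$ times in $w$ at $w=0$, we get $\sigma_\eta^{(k)}=0$ on $J$. So $\sigma$ is a uniform limit on $J$ of polynomials of degree less than $k$, and hence is such a polynomial on $J$. As $J$ was arbitrary, $\sigma$ is a polynomial on $I$, a contradiction.
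\end{proof}

\section{Proof of the main result}

We start with the last sentence of Theorem~\ref{thm_main}. Let $\sigma$ be continuous and non-constant, with no bounded plateau. Its plateaus are at most two disjoint closed half-lines. Their complement is a non-empty open interval $I$ on which $\sigma$ is nowhere constant. If $\sigma$ is non-affine on $I$, then (a) applies. Otherwise $\sigma$ is affine (if $I=\R$) or a ramp (if $I\neq\R$).

\subsection*{Upper bounds}

Call $\sigma$ \emph{$d$-separating} if, for all distinct reals $x_1,\dots,x_m$ and all $\lambda\in\R^m\setminus\{0\}$, some map
\[F(x)=\bigl(\sigma(w_1x+b_1),\dots,\sigma(w_dx+b_d)\bigr)\]
is injective on $\{x_1,\dots,x_m\}$ and satisfies $\sum_i\lambda_iF(x_i)\ne0$.

\begin{lemma}\label{lem_sep}
Let $\sigma$ be $d$-separating. If the WL test distinguishes two graphs with $n$ nodes in total, then so does a $d$-dimensional MPNN with activation $\sigma$ and at most $n$ layers.
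\end{lemma}

We first deduce (a) and (b). For (a), let $\sigma$ be non-affine and nowhere constant on $I$. If $\sigma$ is a polynomial on $I$, we apply Theorem~\ref{thm_nobias}, which is proved independently in Section~\ref{sec_nobias}. Otherwise, we claim that $\sigma$ is 1-separating. Let $\Omega$ be the open set of pairs $(w,b)$ for which all $wx_i+b$ lie in $I$. By Proposition~\ref{prop_ridge}, $\sum_i\lambda_i\sigma(wx_i+b)\ne0$ on a non-empty open subset of $\Omega$. For $i\ne j$, we can vary $wx_i+b$ while keeping $wx_j+b$ fixed. Since $\sigma$ is nowhere constant on $I$, it follows that $\sigma(wx_i+b)\neq\sigma(wx_j+b)$ on a dense open subset of $\Omega$. These finitely many sets have a common point, which proves the claim.

For (b), let $\sigma'(z)\ne0$. Non-affine polynomials are covered by (a), so assume that $\sigma$ is not a polynomial. As $\varepsilon\to0$,
\[\frac{\sigma(z+\varepsilon x_i)-\sigma(z+\varepsilon x_j)}{\varepsilon}\longrightarrow\sigma'(z)(x_i-x_j).\]
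So $x\mapsto\sigma(z+\varepsilon x)$ is injective on the $x_i$ for small $\varepsilon>0$. (This way of storing a value is standard for narrow networks~\cite{kidger}.) Take it as the first coordinate of $F$, and take the second from Proposition~\ref{prop_ridge} with $I=\R$. Thus $\sigma$ is 2-separating.

\begin{proof}[Proof of Lemma~\ref{lem_sep}]
We work in the disjoint union of the two graphs, with an encoding that is injective on the labels that occur. Suppose that $f^{(t)}$ has been constructed. Choose a linear form on $\R^{2d}$ that is injective on the finite set of vectors $(f^{(t)}(v),Af^{(t)}(v))$, and let $x^{(t)}(v)$ be its value at $v$. For every $F$ as above, $F\circ x^{(t)}$ can be computed from $f^{(t)}$ by one layer. Let $x_1,\dots,x_m$ be the distinct values of $x^{(t)}$.

If $x^{(t)}$ is not stable, take nodes $u,v$ witnessing this. Let $\lambda_i$ be the number of neighbors of $u$ with value $x_i$, minus the same number for $v$. Then $\lambda\ne0$. Choose $F$ for this $\lambda$ and put $f^{(t+1)}=F\circ x^{(t)}$. By injectivity, $x^{(t+1)}$ refines $x^{(t)}$. It also separates $u$ from $v$, because
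\[Af^{(t+1)}(u)-Af^{(t+1)}(v)=\sum_i\lambda_iF(x_i)\ne0.\]
So the number of values grows at each step, and $x^{(t)}$ is stable for some $t\le n-1$.

This $x^{(t)}$ refines $\ell$ and hence all WL labels, so its multisets of values on the two graphs differ. Now let $\lambda_i$ be the difference between the multiplicities of $x_i$ in the two graphs, and add the corresponding layer. The outputs then differ by $\sum_i\lambda_iF(x_i)\ne0$.
\end{proof}

\subsection*{Lower bounds}

Part (d) follows from a well-known example. On unlabeled graphs and with an affine activation, each coordinate of $f^{(t)}$ equals $P(A)\mathbf1$ for a polynomial $P$ that depends only on the network. So the output depends only on the walk counts $\mathbf1^\top A^k\mathbf1$. Take a 6-cycle together with an isolated node, and the star $K_{1,3}$ with every edge subdivided once. Both have 7 nodes and 6 edges and satisfy $A^2\mathbf1=2A\mathbf1$, so their walk counts agree. Their degree sequences differ, so the WL test distinguishes them.

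Ramps satisfy the hypothesis of (b). Part (c) therefore reduces to the following statement.

\begin{theorem}\label{thm_ramp}
There are graphs $G^+$ and $G^-$, each with 192 nodes and 4 labels, that the WL test distinguishes within 4 iterations, but on which every 1-dimensional MPNN with a ramp activation produces equal multisets of features after every layer.
\end{theorem}

\paragraph{The graphs.}
Each graph consists of 48 \emph{classes} of four nodes, indexed by $\Z_4$. For distinct classes $v,w$ we specify a multiplicity $\mu(v,w)=\mu(w,v)\in\{0,\dots,4\}$. We join $(v,a)$ to $(w,a')$ when $((a+a')\bmod 4)<\mu(v,w)$. Every node of $v$ then has exactly $\mu(v,w)$ neighbors in $w$. Labels will be constant on classes, so features and WL labels are functions of the class, and $Af(v)=\sum_w\mu(v,w)f(w)$.

Below, $i$ ranges over $\{1,2,3\}$. The following 30 classes occur in both graphs:
\begin{itemize}
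\item $u_{k,i}$ for $k\in\{0,1,2\}$, with label $i$;
\item $x_{k,i,h}$ for $k\in\{0,2\}$ and $h\in\{\pm1\}$, with label $i$;
\item one class $o$, and $y_s$ for $s\in\{\pm1\}^3$, with label $0$.
\end{itemize}
The other classes $q_\pi$ have label $0$ and are indexed by pairs $\pi=(\pi_0,\pi_2)$ of bijections $\{1,2,3\}\to\{-1,0,1\}$. The sign of $\pi$ is the product of the signs of the two permutations $i\mapsto\pi_k(i)+2$. The graph $G^+$ contains the 18 classes $q_\pi$ of sign $+1$, and $G^-$ contains the 18 of sign $-1$. With $(c_0,c_1,c_2)=(1,-2,1)$, the multiplicities are
\[
\begin{array}{c|ccc}
\mu & o & y_s & q_\pi\\ \hline
u_{k,i} & k & 2+c_ks_i & 1\\
x_{k,i,h} & k & 2+h\,s_1s_2s_3 & 1+h\,\pi_k(i)
\end{array}
\]
and all others are zero. In either graph, every bijection occurs three times as $\pi_k$. Hence
\begin{equation}\label{eq_balance}
\sum_\pi\pi_k(i)=0\qquad\text{for all $i$ and $k\in\{0,2\}$.}
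\end{equation}

\paragraph{The WL test distinguishes them.}
We run the test on the disjoint union. By \eqref{eq_balance}, the nodes of $u_{k,i}$ and $x_{k,i,h}$ have degree $34+k$. So after one iteration their WL labels determine $k$ and $i$. In particular, each $u_{1,i}$ is identified.

A node of $y_s$ has $2-2s_i\in\{0,4\}$ neighbors in $u_{1,i}$, while every other node with label $0$ has exactly one. So the second iteration identifies each $y_s$. The functions $s\mapsto2+c_ks_i$ and $s\mapsto2\pm s_1s_2s_3$ are pairwise different, so the third iteration identifies each $u_{k,i}$ and each $x_{k,i,h}$.

Finally, a node of $q_\pi$ differs from those of $o$ by having a neighbor in $u_{0,1}$, and it has $1+\pi_k(i)$ neighbors in $x_{k,i,1}$. So the fourth iteration identifies each $q_\pi$. No $\pi$ occurs in both graphs, so they are distinguished.

\paragraph{The networks do not.}
Fix a 1-dimensional MPNN with a ramp activation $\sigma$ and encoding $e$. Choose $m\in\{1,2,3\}$ such that $e(m)$ is the median of $e(1),e(2),e(3)$. Call a pair of real functions on the classes of $G^+$ and of $G^-$ \emph{blind} if the following hold.
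\begin{enumerate}
\item[(B1)] The two functions agree on the 30 common classes, and take one and the same value $Q$ on all classes $q_\pi$ of both graphs. We write $f$ for either function.
\item[(B2)] The value $f(y_s)$ does not depend on $s_m$, and the value $X_{k,i}=f(x_{k,i,h})$ does not depend on $h$.
\item[(B3)] For $k\in\{0,2\}$, the number $X_{k,m}$ is the median of $X_{k,1},X_{k,2},X_{k,3}$, and $f(u_{k,m})=X_{k,m}$.
\item[(B4)] $f(u_{0,m})-2f(u_{1,m})+f(u_{2,m})=0$.
\end{enumerate}
Call the pair \emph{matched} if some bijection from the classes of $G^+$ to those of $G^-$ preserves $\mu$ and carries the first function to the second. The bijection need not preserve labels.

\begin{lemma}\label{lem_blind}
Every layer maps a blind pair to a pair that is blind or matched.
\end{lemma}

The lemma implies Theorem~\ref{thm_ramp}. The initial features form a blind pair, by the choice of $m$. A layer reads only the edges and the current features, so a matched pair stays matched. Thus the features are blind or matched after every layer, and in both cases their multisets on $G^+$ and $G^-$ agree.

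\begin{proof}[Proof of Lemma~\ref{lem_blind}]
Write the layer as $f\mapsto\sigma\circ g$, where $g=\alpha f+\beta Af+\gamma$. We first show that $g$ is blind. Let $S$ be the sum of $f$ over all classes $u_{k,i}$ and $x_{k,i,h}$, and put
\[C=2\sum_sf(y_s)+18Q,\qquad \Delta_i=\sum_{k=0}^2c_kf(u_{k,i}).\]
Condition (B4) says that $\Delta_m=0$. Condition (B2) gives
\[\sum_ss_mf(y_s)=\sum_ss_1s_2s_3f(y_s)=\sum_hh\,f(x_{k,i,h})=0.\]
Using these identities and \eqref{eq_balance}, we obtain in both graphs
\begin{align*}
Af(q_\pi)&=S, & Af(x_{k,i,h})&=kf(o)+C,\\
Af(y_s)&=2S+\sum_{i\ne m}s_i\Delta_i, & Af(u_{k,i})&=kf(o)+C+c_k\sum_ss_if(y_s),
\end{align*}
where the last sum vanishes for $i=m$. The value $Af(o)$ involves only common classes. So $g$ satisfies (B1) and (B2). For fixed $k\in\{0,2\}$, the numbers $X_{k,1},X_{k,2},X_{k,3}$ and $f(u_{k,m})$ all undergo the same affine map, which gives (B3). Both $f(u_{k,m})$ and $Af(u_{k,m})$ are affine in $k$, which gives (B4).

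Now let $f'=\sigma\circ g$, and write $X'_{k,i}$ for its value on $x_{k,i,h}$. Since $\sigma$ is monotone, $f'$ satisfies (B1)--(B3). There are two cases.

\emph{Case 1: $X'_{k,m}\ne X'_{k,i}$ for both $k\in\{0,2\}$ and both $i\ne m$.} Then, for $k\in\{0,2\}$, the number $\sigma(g(u_{k,m}))=X'_{k,m}$ lies strictly between two values of $\sigma$. Hence $g(u_{0,m})$ and $g(u_{2,m})$ belong to the interval $I$ on which the ramp is affine and non-constant. So does their midpoint $g(u_{1,m})$. Therefore $f'$ satisfies (B4) and is blind.

\emph{Case 2: $X'_{k,m}=X'_{k,j}$ for some $k\in\{0,2\}$ and $j\ne m$.} Fix this $k$, and let $\tau$ be the transposition of $m$ and $j$. Send $x_{k,i,h}$ to $x_{k,\tau(i),h}$. Send $q_\pi$ to $q_{\pi'}$, where $\pi'$ is obtained by replacing $\pi_k$ with $\pi_k\circ\tau$. Fix all other classes. Since $\pi$ and $\pi'$ have opposite signs, this is a bijection from the classes of $G^+$ to those of $G^-$. It preserves $\mu$, because $\pi'_k(\tau(i))=\pi_k(i)$ and the multiplicities from $x_{k,i,h}$ to $o$ and $y_s$ do not depend on $i$. It preserves $f'$ by (B1) and the assumption of this case. So the pair is matched.
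\end{proof}

\section{Networks without biases}\label{sec_nobias}

In this section we prove Theorem~\ref{thm_nobias}. Pick $z\in I$ such that $z$, $\sigma(z)$ and $\sigma'(z)$ are non-zero, and put $\psi(x)=\sigma(zx)/\sigma(z)$. Near $1$, this function is analytic and non-affine, with $\psi(1)=1$ and $\psi'(1)\ne0$. A bias-free network with activation $\psi$ becomes one with activation $\sigma$ when its features are multiplied by $\sigma(z)$ and its weights by $z/\sigma(z)$. So we may work with $\psi$. Write $\psi^{\circ r}$ for its $r$-th iterate. One layer with activation $\psi^{\circ r}$ amounts to $r$ layers with activation $\psi$.

\begin{lemma}\label{lem_iterate}
There is an iterate $F=\psi^{\circ r}$ such that $H(x)=x^nF^{(n)}(x)$ is non-constant near $1$, where $F^{(n)}$ is the $n$-th derivative. One can take $r=\lceil\log_2n\rceil$ if $\psi$ is a polynomial near $1$, and $r\le2$ otherwise.
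\end{lemma}

Fix such an $F$; it satisfies $F(1)=1$ and $F'(1)\ne0$. Consider the network
\[f^{(0)}(v)=e_{\ell(v)},\qquad f^{(t)}(v)=F\bigl(\alpha_tf^{(t-1)}(v)+\beta_tAf^{(t-1)}(v)\bigr),\quad t=1,\dots,T,\]
with parameters $(e_a)_{a\in L}$, $\alpha_t$ and $\beta_t$. At the \emph{base point} $e_a=\alpha_t=1$, $\beta_t=0$, all features equal $1$. Up to isomorphism there are finitely many graphs with at most $n$ nodes. So there is an open box $\Theta$ around the base point on which all their features are positive analytic functions of the parameters. We write $\equiv$ for equality of functions on $\Theta$.

\begin{lemma}\label{lem_indep}
Let $G$ have at most $n$ nodes and let $0\le t\le T$. If the nodes $v_1,\dots,v_m$ have pairwise different labels $\phi^{(t)}$, then the functions $f^{(t)}(v_1),\dots,f^{(t)}(v_m)$ on $\Theta$ are linearly independent over $\R$.
\end{lemma}

To deduce the theorem, take two graphs that the WL test distinguishes within $T$ iterations, and apply Lemma~\ref{lem_indep} to their disjoint union. The difference of their outputs is a non-trivial combination of linearly independent analytic functions. So it vanishes only on a subset of $\Theta$ of measure zero. There are finitely many pairs to consider, so almost every point of $\Theta$ works for all of them. It remains to prove the two lemmas.

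\begin{proof}[Proof of Lemma~\ref{lem_iterate}]
If $H$ is constant, then integration gives
\begin{equation}\label{eq_log}
F(x)=P(x)+c\ln x,\qquad\text{with $P$ a polynomial of degree less than $n$.}
\end{equation}
If $\psi$ is a polynomial, its degree is at least $2$. Its iterate of order $\lceil\log_2n\rceil$ then has degree at least $n$, and is not of the form \eqref{eq_log}.

Now let $\psi$ be non-polynomial, and suppose that both $\psi$ and $\psi\circ\psi$ have the form \eqref{eq_log}. For $\psi$ we have $c\neq0$, so $\psi'$ is a non-constant rational function. Moreover, $\psi'\circ\psi=(\psi\circ\psi)'/\psi'$ is rational. Clearing denominators shows that $\psi$ is algebraic over the field $\R(x)$. Then so is $\ln x$, which is false.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_indep}]
For $t=0$ the functions are distinct coordinates $e_a$. Assume the lemma for some $t<T$. For $j\le t$, put $\rho^{(j)}(v)=Af^{(j)}(v)/f^{(j)}(v)$. We first show that
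\begin{equation}\label{eq_claim}
\rho^{(t)}(u)\equiv\rho^{(t)}(v)\ \text{ and }\ \ell(u)=\ell(v)\quad\Longrightarrow\quad\phi^{(t+1)}(u)=\phi^{(t+1)}(v).
\end{equation}
Fix $j\le t$ and give the first $t-j$ layers the weights $(\alpha,\beta)=(1,0)$. These layers merely replace each $e_a$ by $F^{\circ(t-j)}(e_a)$, and $F^{\circ(t-j)}$ maps neighborhoods of $1$ onto neighborhoods of $1$. In this way the first $t$ layers reproduce every $j$-layer network with parameters close to the base point. Hence $\rho^{(j)}(u)=\rho^{(j)}(v)$ near the base point, and by analyticity on all of $\Theta$. Since $f^{(0)}(u)\equiv f^{(0)}(v)$ and
\[f^{(j+1)}=F\bigl(f^{(j)}\cdot(\alpha_{j+1}+\beta_{j+1}\rho^{(j)})\bigr),\]
induction on $j$ gives $f^{(t)}(u)\equiv f^{(t)}(v)$. Multiplying by $\rho^{(t)}$ gives $Af^{(t)}(u)\equiv Af^{(t)}(v)$. By the linear independence at time $t$, the first identity means that $u$ and $v$ have the same label $\phi^{(t)}$. The second means that their neighbors have the same multiset of these labels. This proves \eqref{eq_claim}.

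Now let $v_1,\dots,v_m$ have different labels $\phi^{(t+1)}$, and suppose that $\sum_i\lambda_if^{(t+1)}(v_i)\equiv0$. Write $p_i=f^{(t)}(v_i)$ and $\rho_i=\rho^{(t)}(v_i)$; these do not depend on $\alpha_{t+1},\beta_{t+1}$. Differentiate the identity $n-k$ times in $\alpha_{t+1}$ and $k$ times in $\beta_{t+1}$, at $(\alpha_{t+1},\beta_{t+1})=(1,0)$. We obtain
\[\sum_i\lambda_i\,\rho_i^k\,H(p_i)\equiv0,\qquad k=0,\dots,n.\]
Group the indices $i$ according to the function $\rho_i$. There are at most $n$ groups, and on a dense subset of $\Theta$ their functions take pairwise different values. Inverting a Vandermonde matrix there and using continuity, we get
\[\sum_{i\in K}\lambda_iH(p_i)\equiv0\qquad\text{for every group }K.\]
Giving all layers the weights $(1,0)$ turns this into $\sum_{i\in K}\lambda_iH\bigl(F^{\circ t}(e_{\ell(v_i)})\bigr)=0$. By \eqref{eq_claim}, the nodes of one group have pairwise different labels $\ell(v_i)$, so the terms depend on different variables. Since $H\circ F^{\circ t}$ is non-constant near $1$, every $\lambda_i$ is zero.
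\end{proof}

The logarithmic depth for polynomials cannot be avoided. The proof is the classical pigeonhole argument for equal power sums; a related count appears in~\cite{khalife}.

\begin{proposition}\label{prop_poly}
Let $\sigma$ be a polynomial of degree $D\ge2$ and let $r\ge1$. There are two unlabeled forests with $D^{O(r)}$ nodes that the WL test distinguishes in one iteration, but that no MPNN with activation $\sigma$ and at most $r$ layers distinguishes, whatever its dimension.
\end{proposition}
\begin{proof}
Consider a star with $k$ leaves. After $t$ layers, the features of its center and of its leaves are polynomials in $k$ of degree at most $d_t$, where $d_0=0$ and $d_{t+1}=D(d_t+1)$. So the output is a polynomial in $k$ of degree at most $d_r+1\le M$, where $M=(D+1)^r$.

For $S\subseteq\{2,\dots,N+1\}$, take the forest with one star with $k$ leaves for each $k\in S$. Its output depends only on the sums $\sum_{k\in S}k^j$ for $0\le j\le M$. The vector of these sums takes at most $(N+1)^{(M+1)^2}$ values, which is less than $2^N$ for $N=(M+1)^4$. So two different sets have the same vector. Their forests have different degree sequences and $O(N^2)$ nodes.
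\end{proof}

\section{Logarithmic precision}

In this section we prove Theorem~\ref{thm_bits}. It is enough to treat dimension 1 with the activation $|x|$. Indeed, a 2-dimensional ReLU network can hold $(\relu(x),\relu(-x))$ in place of $|x|$, and its next layer can use the sum of the two coordinates.

Put $R=\lceil72\ln(n^2T/\delta)\rceil$ and $J=TR+1$. Let $p$ be the least prime with $p\ge18n^2J/\delta$; then $\log p=O(B)$. Define the triangle wave
\[h(y)=p-2\,\dist(y,p\Z).\]
It maps the integers into $\{1,\dots,p\}$, and it is affine between consecutive multiples of $p/2$. The network starts from $f^{(0)}=\ell$ and performs $J$ \emph{steps}
\[f^{(j)}(v)=h\bigl(a_jf^{(j-1)}(v)+a'_jAf^{(j-1)}(v)+b_j\bigr),\]
where all $a_j,a'_j,b_j$ are independent and uniform in $\{0,\dots,p-1\}$.

Each step takes $O(B)$ layers. The argument $y$ of $h$ lies in $[0,np^2]\subseteq[0,2^kp]$, where $k=\lceil\log_2(np)\rceil$. Apply the folds $y\mapsto|y-2^ip|$ for $i=k-1,\dots,0$. They preserve $\dist(y,p\Z)$ and bring $y$ into $[0,p]$, where $h(y)=|2y-p|$. So there are $O(JB)=O(TB^2)$ layers, and all numbers involved are integers with $O(B)$ bits.

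Correctness rests on the next lemma. Its second part adapts Thorup's analysis of threshold sampling~\cite{thorup}, with the corners of $h$ in place of the threshold.

\begin{lemma}\label{lem_hash}
Let $\kappa_1,\dots,\kappa_m\in\Z_p^2$ be distinct, with $1\le m\le n$. Let $a,a',b$ be independent and uniform in $\Z_p$, and put $c_i=\langle(a,a'),\kappa_i\rangle$.
\begin{enumerate}
\item[(i)] For $i\ne j$, we have $\Pr[h(c_i+b)=h(c_j+b)]\le2/p$.
\item[(ii)] If $\lambda_1,\dots,\lambda_m$ are non-zero integers with $|\lambda_i|\le n$, then
\[\Pr\Bigl[\sum_i\lambda_ih(c_i+b)\not\equiv0\pmod p\Bigr]\ge\frac1{72}.\]
\end{enumerate}
\end{lemma}

Assume the lemma for now. Define the \emph{key} of a node as $\kappa^{(j)}(v)=(f^{(j)}(v),Af^{(j)}(v))\bmod p$, so that $f^{(j+1)}(v)$ is a function of $\kappa^{(j)}(v)$. A \emph{collision} occurs if, in some step, two nodes with different keys receive the same feature. By (i), this has probability at most $Jn^2/p\le\delta/2$. Without collisions, $f^{(j+1)}$ refines $\kappa^{(j)}$. So does $\kappa^{(j+1)}$, because features lie in $\{1,\dots,p\}$. Also, $\kappa^{(0)}$ refines $\phi^{(0)}$.

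Fix $t<T$ and nodes $u,v$ with $\phi^{(t+1)}(u)\ne\phi^{(t+1)}(v)$. Let $E_j$ be the event that $\kappa^{(j)}$ refines $\phi^{(t)}$ and $\kappa^{(j)}(u)=\kappa^{(j)}(v)$. It is determined by the first $j$ steps. If it holds, then $\phi^{(t)}(u)=\phi^{(t)}(v)$, so the neighbors of $u$ and of $v$ have different multisets of labels $\phi^{(t)}$, and hence of keys. Then $Af^{(j+1)}(u)-Af^{(j+1)}(v)$ is a sum as in (ii), and $E_{j+1}$ has conditional probability at most $71/72$. Therefore
\[\Pr\bigl[E_{tR}\cap\dots\cap E_{(t+1)R}\bigr]\le(71/72)^R\le\frac{\delta}{n^2T}.\]
There are at most $Tn^2/2$ choices of $t$ and $\{u,v\}$. So, with probability at least $1-\delta$, there is no collision and none of these intersections occurs. In that case $\kappa^{(tR)}$ refines $\phi^{(t)}$ for all $t\le T$, by induction on $t$. Hence $f^{(J)}$ refines $\phi^{(T)}$, as Theorem~\ref{thm_bits} requires.

In particular, let the graph be the disjoint union of two graphs that the WL test distinguishes within $T$ iterations. Their multisets of final features differ with probability at least $1-\delta$. By (ii), applied to the last step, the sums of these features differ with probability at least $(1-\delta)/72$.

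\begin{proof}[Proof of Lemma~\ref{lem_hash}]
For $i\neq j$, both $c_i-c_j$ and $c_i+c_j+2b$ are uniform in $\Z_p$. Since $h(y)=h(y')$ only if $y\equiv\pm y'\pmod p$, this gives (i).

For (ii), let $r=\lfloor p/(18m)\rfloor$. As $p\ge18m$, we have $r\ge1$ and $r\ge p/(36m)$. Call an index $i$ \emph{isolated} if $\dist(c_j-c_i,\frac p2\Z)>2r$ for all $j\ne i$. At most $8r+1\le9r$ residues lie within distance $2r$ of $\frac p2\Z$. So $i$ is isolated with probability at least $1-9rm/p\ge1/2$.

Fix $a,a'$ and an isolated $i$, and consider the window of residues $b=-c_i+s$ with $s\in\{-r,\dots,r\}$. Windows of different isolated indices are disjoint. On the window of $i$, every term with $j\ne i$ is affine in $s$, so
\[\sum_j\lambda_jh(c_j+b)=C+C's-2\lambda_i|s|\]
for some integers $C,C'$. The slopes on the two halves of the window differ by $4\lambda_i\not\equiv0\pmod p$. So on one half, which has $r+1$ points, the slope is non-zero modulo $p$ and the sum vanishes modulo $p$ at most once. Each isolated index thus supplies at least $r$ good values of $b$. The expected number of isolated indices is at least $m/2$, so the probability in (ii) is at least $\frac m2\cdot\frac rp\ge\frac1{72}$.
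\end{proof}

\section{Conclusion and future work}

The power of 1-dimensional MPNNs does not come from analyticity. Among continuous activations without bounded plateaus, only affine functions and ramps fall short of the WL test in dimension 1, and for ramps one more coordinate closes the gap.

Several questions remain open. Our lower bound uses node labels, and we do not know whether 1-dimensional ReLU networks match the WL test on unlabeled graphs. For activations with bounded plateaus, Theorem~\ref{thm_main} does not always determine $d(\sigma)$. Our upper bounds for piecewise linear activations use biases, and we do not know whether they are needed. Finally, the experiments of~\cite{bravo} suggest that logarithmic precision suffices for the sigmoid on random graphs. Theorem~\ref{thm_bits} proves such a bound on all graphs for $|x|$ and ReLU, but does not cover the sigmoid.

\end{document}
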